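# The Worst-Case Regret of Kernel-Based Randomized Allocation in a Bandit Problem with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a bandit problem with $d$-dimensional covariates and $\kappa$-Hölder mean rewards, Qian and Yang (2016a) bounded the regret of $\epsilon$-greedy allocation with kernel estimation by $\tilde O(N^{1-1/(3+d/\kappa)})$. They asked whether this suboptimal rate belongs to the method or to its analysis. We show that the answer depends on the errors. We consider the plain Nadaraya-Watson estimator with a compactly supported kernel, tuned polynomially so that the number of exploration samples per window grows. Over martingale difference errors, whose variance may depend on the past and may vanish, the rate is exact up to a logarithmic factor: no Lipschitz kernel and no such tuning improves it. If the conditional variance is bounded away from zero, an undersmoothed tuning attains $\tilde O(N^{1-1/(8/3+d/\kappa)})$. Consequently, adding independent noise to the recorded rewards improves the worst-case regret over martingale difference errors by a power of $N$.

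**Keywords:** contextual bandit problem, $\epsilon$-greedy algorithm, Nadaraya-Watson estimator, regret lower bound, heteroscedastic errors

## 1. Introduction

In the multi-armed bandit problem with covariates, a player sees a covariate, pulls one of $l$ arms, and observes only that arm's reward. The simplest approach estimates each mean reward function by regression and pulls the apparently best arm, except in a small proportion of rounds in which the arm is drawn at random. This is called randomized allocation, or the $\epsilon$-greedy algorithm.

Yang and Zhu (2002) proved the consistency of this approach with histogram and nearest neighbor estimates. For $\kappa$-Hölder rewards on $[0,1]^d$ and no margin condition, the minimax regret over $N$ rounds has order $N^{1-1/(2+d/\kappa)}$ (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013). Kernel estimates reach this rate up to logarithms when combined with confidence bounds or arm elimination (Qian and Yang, 2016a,b). For randomized allocation alone, Qian and Yang (2016a, Corollary 2) obtained the rate $N^{1-1/(3+d/\kappa)}\sqrt{\log N}$. They conjectured that its exponent is intrinsic to the method and left the matter open. Arya and Yang (2020) extended the consistency theory to delayed rewards, and Arya and Sriperumbudur (2023) gave upper bounds for a kernel ridge version.

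Lower bounds are known for non-adaptive exploration (Slivkins, 2019), for $\epsilon$-greedy on finite state spaces (Dann et al., 2022), and for greedy least squares (Slivkins et al., 2025). They do not settle the conjecture. A kernel estimate uses the greedy pulls as well as the random ones, and its windows overlap. A good arm that happens to be favored in one window is sampled heavily there, which corrects its estimate in the neighboring windows. With a small bandwidth there are many windows in which this can start.

Our first contribution is a lower bound that overcomes this effect. Take any compactly supported Lipschitz kernel, and any polynomial tuning under which the number of exploration samples per window grows. We show that the worst-case regret with the plain Nadaraya-Watson estimator is at least a constant times $N^{1-1/(3+d/\kappa)}$. The errors in the example are independent random signs, switched on or off according to the observed history. They meet the error conditions stated by Qian and Yang and have the martingale structure on which their concentration argument rests, but they are not stationary.

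Our second contribution shows that the switching off is essential. If the conditional error variance is bounded below, the same algorithm attains $\tilde O(N^{1-1/(8/3+d/\kappa)})$ with a suitable tuning. Thus the conjectured barrier does not hold for i.i.d. normal errors, or for binary rewards whose success probabilities stay away from 0 and 1.

Several ideas have precedents. Martingale difference errors are standard in linear bandits (Abbasi-Yadkori et al., 2011). Jia et al. (2024) prove variance-dependent lower bounds with an environment that sets the variance after seeing the action. Our environment cancels positive estimates one location at a time, in the spirit of the relaxation method for linear inequalities (Motzkin and Schoenberg, 1954). Our upper bound uses the fact that one of many random walks is likely to stay high, which Bayati et al. (2020) exploit across arms and we exploit across windows. Exploration by perturbing past rewards appears in Kveton et al. (2019), who redraw the perturbations in every round. Here each reward is perturbed once.

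Sections 2 and 3 give the setup and the algorithm. Section 4 states the results, and Section 5 lists what remains open. All lemmas and proofs are in Appendix A.

## 2. Problem Setup

There are $l\ge2$ arms with mean reward functions $f_1,\dots,f_l$ on $[0,1]^d$. All distances are in the supremum norm. In round $n$ the player sees $X_n$, pulls $I_n$ and receives $Y_n=f_{I_n}(X_n)+\varepsilon_n$. The covariate and the player's randomization in round $n$ are independent of each other and of the past. Let $\mathcal F_n$ be generated by these two variables and all earlier rounds.

**Assumption 0.** *For some $v\ge1$ and all $n\ge1$, $k\ge2$, we have $E(\varepsilon_n\mid\mathcal F_n)=0$ and $E(|\varepsilon_n|^k\mid\mathcal F_n)\le k!\,v^k/2$.*

**Assumption 1.** *For some $\rho>0$ and $0<\kappa\le1$, every arm satisfies $|f_i|\le1$ and $|f_i(x)-f_i(y)|\le\rho\|x-y\|_\infty^\kappa$.*

**Assumption 2.** *The covariates have a common density with values in $[\underline p,\overline p]\subset(0,\infty)$.*

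An *instance* is a choice of reward functions, density and error mechanism satisfying these assumptions with the given constants. The cumulative regret is

$$R_N=\sum_{n=1}^N\Big(\max_i f_i(X_n)-f_{I_n}(X_n)\Big).$$

## 3. Algorithm

Fix a measurable kernel $K$, bandwidths $h_n$ and exploration probabilities $\pi_n$. Write $K_n(x,y)=K((x-y)/h_n)$.

**STEP 1.** In the first $n_0$ rounds, pull arms by any rule. Here $n_0$ is fixed, and $l\pi_n\le1$ for $n>n_0$.

**STEP 2.** In round $n>n_0$, compute

$$\hat f_{i,n}(x)=\frac{\sum_{j<n,\,I_j=i}K_n(x,X_j)Y_j}{\sum_{j<n,\,I_j=i}K_n(x,X_j)},\qquad 1\le i\le l. \tag{1}$$

Any value may be used when the denominator is zero.

**STEP 3.** With probability $l\pi_n$ the round is *randomized*, and a uniformly chosen arm is pulled. Otherwise the round is *greedy*, and an arm maximizing $\hat f_{i,n}(X_n)$ is pulled, with ties broken arbitrarily. Return to Step 2.

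This is the strategy of Qian and Yang (2016a, Sections 3 and 4.1) with one regression procedure. For their finite-time bound they add a safeguard that switches to the uniform kernel when the denominator is relatively small. We analyze (1) without this switch, which Proposition 1 shows is not needed for their bound.

**Assumption 3.** *For some $0<L_1\le L$ and $\underline K>0$, we have $0\le K\le1$, $K(u)\ge\underline K$ for $\|u\|_\infty\le L_1$, and $K(u)=0$ for $\|u\|_\infty>L$.*

We call the tuning *polynomial* if

$$h_n\asymp n^{-a},\quad 1\le \frac{h_n}{h_{n+1}}\le1+O(1/n),\quad \pi_n\asymp n^{-b},\quad a,b>0,\quad ad+b<1. \tag{2}$$

For such sequences, $ad+b<1$ is equivalent to Qian and Yang's condition $nh_n^d\pi_n/\log n\to\infty$.

## 4. Finite-Time Regret Analysis

Put

$$\beta=\frac1{3+d/\kappa},\qquad \beta'=\frac1{8/3+d/\kappa}.$$

Constants may depend on $l$, $d$, the kernel, the tuning and the constants in the assumptions, but not on $N$ or the instance. We first record Qian and Yang's bound in the present setting.

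**Proposition 1.** *Suppose Assumptions 0-3 hold and the tuning is polynomial with $a=\beta/\kappa$ and $b=\beta$. Then $ER_N\le CN^{1-\beta}\sqrt{\log N}$ for $N\ge2$.*

### 4.1 A Matching Lower Bound

The lower bound uses the smoothness condition of Qian and Yang's consistency theorem. It holds for the triangular, Epanechnikov and biweight kernels, among others.

**Assumption 4.** *The kernel is Lipschitz on $\mathbb R^d$.*

**Theorem 1.** *Fix a kernel satisfying Assumptions 3 and 4, and any polynomial tuning. There is a constant $c_*>0$ such that, for every sufficiently large $N$, some instance satisfying Assumptions 0-2 has*

$$ER_N\ge c_*N^{1-\frac1{3+d/\kappa}}.$$

*The instance has uniform covariates and errors $\varepsilon_n=\sigma_n\xi_n$. Here the $\xi_n$ are independent symmetric signs, and $\sigma_n\in\{0,1\}$ is a function of $X_n$, $I_n$ and the past observations. The instance may depend on $N$, the kernel and the tuning.*

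Together with Proposition 1, this determines the best worst-case regret over these kernels and tunings up to a factor $\sqrt{\log N}$.

In outline, the proof makes arm 1 better than the others by about $\Delta=N^{-\beta}$ on many small hills, each visited about $\Delta^{-3}$ times. A tuning that could beat the rate leaves far fewer than $\Delta^{-2}$ randomized pulls in a hill. If these pulls are noiseless, they contribute a total reward much smaller than $\Delta^{-1}$.

The environment cancels this reward by turning on noise in a tiny patch where arm 1 is favored. The greedy pulls there form a random walk, which runs until the estimate has been lowered. Such a walk is unlikely to climb to the height $\Delta^{-1}$ at which the true advantage would take over. The difficulty is that each walk disturbs the nearby estimates, and the shrinking bandwidth uncovers old disturbances. We show that these effects contract in a volume-weighted norm.

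### 4.2 A Faster Rate When the Variance Is Bounded Below

**Assumption 5.** *For some $\sigma>0$ and all $n$, $E(\varepsilon_n^2\mid\mathcal F_n)\ge\sigma^2$.*

**Theorem 2.** *Suppose Assumptions 0-3 and 5 hold and the tuning is polynomial with $a=\beta'\big(\frac1\kappa+\frac1{3d}\big)$ and $b=\beta'$. Then, for $N\ge3$,*

$$ER_N\le CN^{1-\frac1{8/3+d/\kappa}}(\log N)^C.$$

This bandwidth is too small for the randomized pulls alone to give the required accuracy. The proof shows that the noise makes a nearly optimal arm look good in some window, from which accurate estimation spreads.

The player can enforce Assumption 5, which leads to the following consequence.

**Corollary 1.** *Suppose the player adds an independent symmetric sign to each reward before recording it. With the tuning of Theorem 2, the bound of Theorem 2 then holds under Assumptions 0-3 alone.*

For a Lipschitz kernel and $d=\kappa=1$, for example, the best worst-case exponent with faithfully recorded rewards is $3/4$. With added noise it is at most $8/11$. The minimax exponent is $2/3$.

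## 5. Conclusions

For Lipschitz kernels and polynomial tunings, the exponent found by Qian and Yang is exact for the estimator (1) over martingale difference errors. It is not exact once the error variance is bounded below.

We do not know whether $8/3$ is optimal in Theorem 2. Neither theorem decides the case of stationary errors whose variance is not bounded below. Theorem 1 also does not cover discontinuous weights, including the uniform kernel and the safeguard mentioned in Section 3.

## Appendix A. Lemmas and Proofs

Throughout, $N$ is large and $\ell=\log N$. We write $y\lesssim z$ for $y\le\ell^Cz$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$.

We use the martingale Bernstein inequality (Freedman, 1975; de la Peña, 1999). For $\mathcal F_j$-measurable weights $|w_j|\le1$,

$$P\Big(\Big|\sum_{j\le n}w_j\varepsilon_j\Big|\ge t,\ \sum_{j\le n}w_j^2\le y\Big)\le2\exp\Big(-\frac{t^2}{2v^2y+2vt}\Big). \tag{3}$$

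For independent signs in place of the $\varepsilon_j$, the bound is $2e^{-t^2/(2y)}$. We also use Chernoff bounds for counts. In particular, if adapted events have conditional probabilities at least $p_j$, then more than $\frac12\sum p_j$ of them occur, except with probability $\exp(-3\sum p_j/28)$ (Qian and Yang, 2016a, Lemma 2).

### A.1 Proof of Proposition 1

**Lemma 1.** *Under Assumptions 0-3, the following holds with probability $1-O(N^{-2})$. For all arms $i$ and rounds $n\le N$ such that the denominator $D$ of $\hat f_{i,n}(X_n)$ is at least $\ell$,*

$$|\hat f_{i,n}(X_n)-f_i(X_n)|\le\rho(Lh_n)^\kappa+C\sqrt{\ell/D}.$$

**Proof of Lemma 1.** The first term bounds the bias. For the noise, condition on $X_n$, which is independent of the past. The squared weights sum to at most $D$. Apply (3) with $t=C\sqrt{\ell y}$ for each dyadic $y\in[\ell,2N]$, and take a union bound. ∎

**Proof of Proposition 1.** For $n\in(N/2,N]$, the randomized pulls give $D\ge N^{1-ad-b}/C=N^{2\beta}/C$ w.o.p. By Lemma 1, each greedy round then costs at most $CN^{-\beta}\sqrt\ell$. The expected number of randomized rounds is $O(N^{1-\beta})$. The algorithm does not use $N$, so we may sum over the horizons $N/2^k$. ∎

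### A.2 Proof of Theorem 1

**Lemma 2.** *Let $U_n=\sum_{j\le n}w_j\xi_j$ with predictable $|w_j|\le1$, and let $V_n=\sum_{j\le n}w_j^2$. For $\Theta\ge1$, the probability that $V$ reaches $y$ while $U$ has been at most $\Theta$ at all earlier times is at most $6\Theta/\sqrt y$.*

**Proof of Lemma 2.** We may assume $\sqrt y\ge\Theta$. Stop $U$ when it leaves $[-\sqrt y,\Theta]$. The stopped martingale lies in $[-2\sqrt y,2\Theta]$, so $EV=EU^2\le4\Theta\sqrt y$. By Markov's inequality, the stopped $V$ reaches $y$ with probability at most $4\Theta/\sqrt y$. The same inequality applied to $2\Theta-U$ bounds the probability of a downward exit by $2\Theta/\sqrt y$. ∎

In all our examples the covariates are uniform and arms $2,\dots,l$ always pay exactly zero. Define

$$S_n(x)=\sum_{j<n,\,I_j=1}K_n(x,X_j)Y_j .$$

When all denominators in (1) are positive, a greedy round pulls arm 1 if $S_n(X_n)>0$ and another arm if $S_n(X_n)<0$. Lemmas 3-6 concern the main case

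$$b>\beta,\qquad 1-ad>2\beta. \tag{4}$$

**The reward function.** Let $\Delta=N^{-\beta}$ and $w=(\Delta/\rho)^{1/\kappa}$, so that $Nw^d\asymp\Delta^{-3}$. For a large constant $Q$, partition $[0,1]^d$ into equal cubes of side between $Qw$ and $2Qw$. Let $\mathcal Z$ be the set of their centers, and put

$$f_1(x)=\max\{\Delta-\rho\,\mathrm{dist}(x,\mathcal Z)^\kappa,\,-\Delta\}.$$

This satisfies Assumption 1. The closed balls of radius $w$ about the centers are the *hills*, and $\{f_1=-\Delta\}$ is the *plain*. Outside the hills, $f_1<0$.

Let $\delta_n$ be the power of two with $\delta_n\le L_1h_n<2\delta_n$. Put $\Gamma=10L/L_1$ and $H_n=\Gamma\delta_n$. Then $K_n(x,y)\ge\underline K$ at distances up to $\delta_n$, and $K_n(x,y)=0$ at distances beyond $H_n/5$. Let $n_1$ be the first round with $\delta_n\le Q_1w$, where $Q_1\ge1$ is another constant. Note that $n_1\asymp w^{-1/a}$, a positive power of $N$. All errors before round $n_1$ are zero.

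**Lemma 3.** *There are constants $Q_1$, $n_*$ and $Q\ge10\Gamma Q_1$, and an event $\mathcal E_0$ determined before round $n_1$, with $P(\mathcal E_0)\ge1/2$, on which no greedy round $n\in[n_*,n_1)$ pulls arm 1.*

**Proof of Lemma 3.** Let $q=\underline K/(8\Gamma^d)$. For $n<n_1$, the proportion of a cube of side $\delta_n$ that lies off the plain is at most $C(1/Q+1/Q_1)^d$. Choose $Q_1$ so that this is at most $q$ whenever $Q\ge Q_1$.

Let $\mu_n=\delta_n^d\sum_{n_0<j<n}\pi_j$, which has order $n^{1-ad-b}$. Consider the event that, before round $n$, every dyadic cube of side $\delta_n$ has received at least $\mu_n/2$ randomized pulls of each arm on the plain, and at most $2q\mu_n$ randomized pulls of arm 1 off it. This fails with probability at most $Cn\,e^{-q\mu_n/C}$. For a large constant $n_*$ not depending on $Q$, it therefore holds for all $n\in[n_*,n_1)$ with probability at least $3/4$.

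Now take $Q$ so large that the first $n_*$ covariates all lie on the plain with probability at least $3/4$. Let $\mathcal E_0$ be the intersection of these two events. On $\mathcal E_0$ the denominators are positive, and induction on $n\in[n_*,n_1)$ gives

$$S_n(x)\le\Delta\mu_n(2q\Gamma^d-\underline K/2)<0\quad\text{for all }x.\qquad ∎$$

**The errors.** From round $n_1$ on, the same mechanism runs separately in each hill. Errors outside the hills are zero. Fix a hill $\Omega$. All other hills are at distance at least $8H_n$ from it. Let $r=N^{-\gamma}$, where $\gamma>0$ is a small constant chosen in Lemma 6. In particular, $rn_1\ge1$ and $r^{d+1}\ge\Delta$.

A *stage* is a maximal run of rounds in $[n_1,N]$ with the same $\delta_n$. There are $O(\ell)$ stages, and $n$ varies by a bounded factor in each. A *cell* $c$ consists of a stage and a closed dyadic cube of side $\delta_n$ within distance $2H_n$ of $\Omega$. Write $\delta_c$ and $H_c$ for its parameters, and $|c|=\delta_c^d$. A pull is *in* $c$ if its round belongs to the stage and its covariate to the cube.

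A pull of arm 1 in round $n\ge n_1$ is *active* if $S_n(X_n)\ge0$. The mechanism runs a number of *corrections*. Correction $\alpha$ has a center $x_\alpha$, a patch, a size $A_\alpha$, and a running sum $W_\alpha$ of the errors of its steps. Round $n$ proceeds as follows.

1. End each running correction for which $W_\alpha\le-A_\alpha$, or for which $S_n\le0$ somewhere on its patch.
2. Examine in turn the cells $c$ of the current stage that meet $\Omega$. Start a correction in $c$ if no running correction has its center within $H_n$ of $c$ and $\max_{c\cap\Omega}S_n\ge r^{3/4}\Lambda_n(c)$, with $\Lambda_n(c)$ defined below. Its center is the lexicographically first maximizer. Its patch is the part of $\Omega$ within $r\delta_n$ of the center. Its size is $A_\alpha=r^{3/4}\Lambda_n(c)/2$, and we put $\delta_\alpha=\delta_n$.
3. An active pull in the patch of a running correction is a *step* of that correction. An active pull in $\Omega$ with no running center within $3H_n$ is *free*. Set $\varepsilon_n=\xi_n$ for steps and free pulls, and $\varepsilon_n=0$ otherwise.

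The *load* $\Lambda_n(c)$ is computed from the pulls of arm 1 made before round $n$ within distance $H_c$ of $c$:

$$\Lambda_n(c)=r^{-1}+\sum_j|f_1(X_j)|+\sqrt{\#\{\text{free pulls}\}}+\sum_\alpha\sqrt{\#\{\text{steps of }\alpha\}}.$$

It is nondecreasing in $n$ and grows by at most 2 per round.

The mechanism *halts*, producing no further noise in $\Omega$, in either of two situations:

- A cell has had $r^{2d+2}\Delta^{-2}$ free pulls, or a correction has had that many steps.
- A correction started in round $n$ has run for $rn$ rounds.

All quantities below are counted up to the halting time, or up to $N$ if there is no halt. Let $t_\alpha$ be the number of steps of $\alpha$, and let $\tau_\alpha=\sqrt{1+t_\alpha}$. Then $\tau_\alpha\le2r^{d+1}/\Delta$.

The bandwidth changes by a factor $1+O(r)$ during a correction, so a running patch always has radius at most $2r\delta_n$. Running centers are more than $H_n$ apart. Hence the only noisy pulls made during a correction that affect $S$ on its patch are its own steps.

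**A good event.** The following three properties hold together w.o.p. Call this event $\mathcal G$.

**(G1)** Let $J$ consist of the free pulls before some round, or of the steps of one correction before some round. Let $g$ have one of the forms $K_n(x,\cdot)$, $K_n(x,\cdot)-K_{n'}(x',\cdot)$ or $K_n(x,\cdot)-K_n(x,x')$. Then

$$\Big|\sum_{j\in J}g(X_j)\varepsilon_j\Big|\le\ell\Big(\sum_{j\in J}g(X_j)^2\Big)^{1/2}+N^{-2}.$$

For fixed parameters, this follows from the sign version of (3) with dyadic values of $y$. A correction is identified by its starting round and cell, so there are polynomially many choices of $J$. A net of mesh $N^{-5}$ and Assumption 4 extend the bound to all $x,x'$.

**(G2)** Take any cube in $[0,1]^d$ and any interval of rounds. The number of greedy rounds there lies between $\mu/C-\ell^2$ and $C\mu+\ell^2$, where $\mu$ is its mean. The same holds for the randomized pulls of each arm.

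This is a Chernoff bound over cubes on a fine grid. It implies that all denominators are positive from round $n_1$ on, so every greedy pull of arm 1 from then on is active.

**(G3)** Take a cell $c$ and an integer $1\le\Theta\le N^2$. In every interval of rounds containing at least $\ell^3\Theta^2$ free pulls in $c$, there are a free pull $n$ in $c$ and a round $n'\ge n$ with

$$\sum_{n\le j\le n',\ j\text{ free}}K_n(X_n,X_j)\varepsilon_j>\Theta .$$

To see this, fix the first round of the interval and divide the subsequent free pulls in $c$ into groups of $\lceil144\Theta^2/\underline K^2\rceil$. Start the displayed sum afresh at the first pull of each group. By Lemma 2, the conditional probability that the group is completed without the sum exceeding $\Theta$ is at most $1/2$. The interval contains at least $\ell^3/C$ groups, so a union bound applies.

By Assumption 4, moving the evaluation point by $O(r\delta_c)$, or changing the bandwidth by a factor $1+O(r)$, changes each kernel weight by $O(r)$. Thus (G1) has the following consequence. Let $x\in c$ and $\|x'-x\|_\infty\le r\delta_c$. Let $n$ and $m$ be in the stage of $c$, and let $n\le n'\le(1+2r)n$. Then

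$$\Big|\sum_{j<m,\,I_j=1}\big(K_{n'}(x',X_j)-K_n(x,X_j)\big)Y_j\Big|\lesssim r\Lambda_m(c). \tag{5}$$

**Lemma 4.** *On $\mathcal G$, every correction $\alpha$ has the following properties.*

*(a) It runs for $\lesssim(r\delta_\alpha)^{-d}\tau_\alpha^2$ rounds.*

*(b) The number of these rounds with covariate within $3\Gamma\delta_\alpha$ of $x_\alpha$ is $\lesssim r\tau_\alpha/\Delta$.*

*(c) If it has been ended by rule 1, then $W_\alpha\le-A_\alpha+\ell^Cr\tau_\alpha$.*

**Proof of Lemma 4.** The patch contains a cube of side $r\delta_\alpha$. After the first round, $S_n>0$ on the patch for as long as the correction runs, so every greedy round in the patch is a step. Now (G2) gives (a). It also bounds the count in (b) by $\ell^Cr^{-d}\tau_\alpha^2$, and (b) follows from $\tau_\alpha\le2r^{d+1}/\Delta$.

For (c), suppose $\alpha$ started in round $n$ in cell $c$. We need only treat the case in which it ended in round $n'$ with $S_{n'}(y)\le0$ at a point $y$ of the patch. By (5), the pulls before round $n$ contribute at least $2A_\alpha-\ell^Cr\Lambda_n(c)\ge A_\alpha$ to $S_{n'}(y)$. By (b) and (G1), the later pulls contribute at least $K_{n'}(y,x_\alpha)W_\alpha-\ell^Cr\tau_\alpha$. Since $\underline K\le K_{n'}(y,x_\alpha)\le1$, part (c) follows. ∎

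Attach the following totals to each cell $c$.

| Symbol | Meaning |
|---|---|
| $F_c$ | square root of the number of free pulls in $c$ |
| $A_c,\ T_c$ | sums of $A_\alpha$ and of $\tau_\alpha$ over corrections started in $c$ |
| $D_c^+$ | $\Delta$ times the number of active pulls in $c\cap\Omega$ |
| $D_c^-$ | sum of $-f_1(X_j)$ over active pulls in $c\setminus\Omega$ |
| $\Lambda_c$ | final load of $c$ in its stage, or 0 if $c$ does not meet $\Omega$ |
| $u_c$ | $r^{-1}+\Delta n^{1-ad-b}$, where $n$ is the first round of the stage |

Also put

$$e_c=\sum_\alpha\tau_\alpha\min(1,r\delta_\alpha/\delta_c).$$

This sum runs over corrections started no later than the stage of $c$ whose patch comes within $H_c$ of $c$. For a nonnegative family $z=(z_c)$, let $z_c^*$ be the sum of $z_{c'}$ over cells $c'$ of the same or an earlier stage with $\mathrm{dist}(c,c')\le3H_{c'}$.

**Lemma 5.** *On $\mathcal G\cap\mathcal E_0$, the following hold in every cell:*

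$$D^+\lesssim r(F+T^*), \tag{6}$$

$$D^-\lesssim u+(D^++F+T)^*,\qquad \Lambda\lesssim u+(D^++D^-+F+T)^*, \tag{7}$$

$$A\lesssim u+(D^++F)^*+e, \tag{8}$$

$$F\lesssim r^{1/4}\Lambda. \tag{9}$$

**Proof of Lemma 5.** *Inequality (6).* The free pulls contribute $\Delta F_c^2\lesssim rF_c$, by the halting rule. Every other active pull in $\Omega$ is covered by Lemma 4(b).

*Inequalities (7).* A pull of arm 1 that is not active is either randomized or made in the first $n_*$ rounds. By (G2), such pulls within $H_c$ of $c$, up to the end of its stage, have total absolute mean $\lesssim u_c$. The bound on $\Lambda_c$ then follows from its definition.

For $D_c^-$, consider the last active pull in $c\setminus\Omega$, at which $S_n(X_n)\ge0$. The earlier such pulls contribute at most $-\underline K(D_c^--\Delta)$ to this sum. The positive means contribute $\lesssim u_c+(D^+)_c^*$. By (G1), the errors contribute $\lesssim1+(F+T)_c^*$. This proves the bound.

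*Inequality (8).* Let the last correction started in $c$ begin in round $n$ with center $x$. Its size is at most $S_n(x)$. By rule 2, all earlier corrections from $c$ have ended, and no running correction contributes to $S_n(x)$. The means and the errors of free pulls contribute at most $\ell^C(u_c+(D^++F)_c^*)$.

An ended correction contributes errors only if its patch comes within $H_c$ of $c$. On that patch, $K_n(x,\cdot)$ varies by at most $C\min(1,r\delta_\alpha/\delta_c)$. By (G1) and Lemma 4(c), its errors contribute at most

$$-K_n(x,x_\alpha)A_\alpha+\ell^C\tau_\alpha\min(1,r\delta_\alpha/\delta_c).$$

Here we used $\delta_\alpha\ge\delta_c$. The first term is always nonpositive, and it is at most $-\underline KA_\alpha$ if $\alpha$ started in $c$. Summing and rearranging gives (8).

*Inequality (9).* We may assume that $c$ meets $\Omega$. Divide its stage, up to halting, into $O(1/r)$ intervals, in each of which $n$ grows by a factor at most $1+r$ and the load grows by $O(r\Lambda_c)$. This is possible because $r\Lambda_c\ge1$.

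Within one interval, let $n$ be a free pull in $c$ and put $x=X_n$. Let $n'\ge n$ be any free pull with $K_n(x,X_{n'})>0$. In round $n'$ no running center is within $3H_c$ of $X_{n'}$, so none is within $H_c$ of $c$. Rule 2 therefore implies $S_{n'}(x)<r^{3/4}\Lambda_c$. Also $S_n(x)\ge0$, since pull $n$ is active. By (5),

$$\sum_{n\le j<n',\,I_j=1}K_n(x,X_j)Y_j\le r^{3/4}\Lambda_c+\ell^Cr\Lambda_c. \tag{10}$$

The means contribute $O(r\Lambda_c)$ in absolute value to (10). A correction whose steps contribute to (10) has its center within $3H_c$ of both $X_n$ and $X_{n'}$. It is therefore running in neither round, so all its steps lie between them. By (G1), its errors contribute $\lesssim\sqrt{t_\alpha}$ in absolute value, and it raises the load by at least $\sqrt{t_\alpha}$. All corrections together thus contribute $\lesssim r\Lambda_c$ in absolute value.

It follows that the errors of free pulls contribute at most $2r^{3/4}\Lambda_c$ to (10). Including round $n'$ adds at most 1. So the sums in (G3) never exceed $\Theta=\lceil3r^{3/4}\Lambda_c\rceil$ within the interval, which must then contain fewer than $\ell^3\Theta^2$ free pulls in $c$. Summing over the intervals gives $F_c^2\lesssim r^{1/2}\Lambda_c^2$. ∎

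**Lemma 6.** *Assume (4) and let $\gamma$ be small enough. Given $\mathcal E_0$, with probability $1-o(1)$ the mechanism in $\Omega$ does not halt and $\Omega$ receives at most $\Delta^{-2}$ active pulls. This holds uniformly over the hills.*

**Proof of Lemma 6.** There is nothing to prove if $n_1>N$. Otherwise, fix a stage $s$ with first round $n$, and define

$$\|z\|=\sum_{c\text{ in stages up to }s}|c|\,E(z_c\mid\mathcal E_0).$$

In any one stage no earlier than that of $c'$, the cells within $3H_{c'}$ of $c'$ have total volume at most $C|c'|$. Hence $\|z^*\|\lesssim\|z\|$.

Similarly, in a stage of side $\delta\le\delta_\alpha$, the coefficient of $\tau_\alpha$ in $\sum_c|c|e_c$ is at most

$$C(\delta+r\delta_\alpha)^d\min(1,r\delta_\alpha/\delta)\le Cr\delta_\alpha^d .$$

To check this, treat $\delta\ge r\delta_\alpha$ and $\delta<r\delta_\alpha$ separately. Hence $\|e\|\lesssim r\|T\|$.

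Next apply Lemma 2 to $-W_\alpha$, noting that $A_\alpha\ge1$. Given the history at the start of $\alpha$, we have $P(t_\alpha\ge y)\le6A_\alpha/\sqrt y$. Since $t_\alpha\le N$, the conditional mean of $\tau_\alpha$ is at most $C\ell A_\alpha$. Hence $\|T\|\lesssim\|A\|$.

All totals are bounded by a power of $N$, so the complement of $\mathcal G$ contributes negligibly compared with $\|u\|$. Put $Z=\|F\|+\|T\|$. Inequalities (6) and (7) give $\|D^+\|\lesssim\|u\|+rZ$ and $\|\Lambda\|\lesssim\|u\|+Z$. Then (9) and (8) give

$$\|F\|\lesssim\|u\|+r^{1/4}Z,\qquad\|T\|\lesssim\|u\|+\|F\|+rZ.$$

Since $\ell^Cr^{1/4}\to0$, we conclude that $Z+\|D^+\|\lesssim\|u\|$.

The cells of each stage have total volume $O(w^d)$, and $u_c$ increases with the stage because $ad+b<1$. Dividing by the volume of a cell of stage $s$ yields

$$\sum_{c\text{ in stage }s}E(F_c+T_c+D_c^+\mid\mathcal E_0)\lesssim r^{-1}\Phi(n),\qquad\Phi(n)=w^dn^{ad}+\Delta w^dn^{1-b}. \tag{11}$$

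On $\mathcal G$, a halt caused by a cell $c$ of stage $s$, or by a correction started in it, requires

$$F_c+T_c\gtrsim r^{d+1}\min\big(\Delta^{-1},n^{(1-ad)/2}\big).$$

For the second halting rule this uses Lemma 4(a). By Markov's inequality, the conditional probability of such a halt on $\mathcal G$ is $\lesssim r^{-d-2}\Psi(n)$, where

$$\Psi(n)=\Phi(n)\big(\Delta+n^{-(1-ad)/2}\big).$$

This is a sum of four monomials in $n$, so it suffices to bound it at $n=N$ and $n=n_1$. Since $w^d\asymp N^{3\beta-1}$, condition (4) gives

$$\Psi(N)\le C\big(N^{2\beta-(1-ad)}+N^{\beta-b}\big).$$

At the other end, $w^dn_1^{ad}\asymp1$ and $w^dn_1^{1-b}\le C\min(n_1^{1-ad},\Delta^{-2}N^{\beta-b})$. Therefore

$$\Psi(n_1)\le C\big(\Delta+n_1^{-(1-ad)/2}+N^{(\beta-b)/2}\big).$$

Thus $\Psi\le CN^{-\eta}$ on $[n_1,N]$ for some $\eta>0$ that does not depend on $\gamma$.

Take $\gamma<\eta/(d+2)$. Summing over the stages shows that a halt has conditional probability $o(1)$. By (11), the conditional mean number of active pulls in $\Omega$ before halting is $\lesssim\Phi(N)/(r\Delta)\le r^{-1}\Psi(N)\Delta^{-2}$, so it is $o(\Delta^{-2})$. Markov's inequality completes the proof. ∎

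**Proof of Theorem 1.** There are three cases.

*Case 1: $b\le\beta$.* Take $f_1=1$ and no noise. The randomized rounds alone give $ER_N\ge N^{1-b}/C$.

*Case 2: $1-ad\le2\beta$.* Put $M=N^{1-ad}$. Take $f_1=M^{-1/2}$, with error $\xi_n$ whenever arm 1 is pulled. Let $m$ be the expected number of pulls of the other arms. For $n\in(N/2,N]$ we have $S_n(X_n)\le S'_n-S''_n$, where

$$S'_n=\sum_{j<n}K_n(X_n,X_j)(M^{-1/2}+\xi_j),\qquad S''_n=\sum_{j<n,\,I_j\ne1}K_n(X_n,X_j)\xi_j .$$

W.o.p., the weights in $S'_n$ have sum at most $CM$ and sum of squares at least $M/C$. Conditionally on the covariates, the Berry-Esseen theorem then gives $P(S'_n<-\sqrt M)\ge p_0$ for a constant $p_0>0$.

Since $X_n$ is independent of the past, orthogonality of martingale increments gives $E(S''_n)^2\le(2Lh_n)^dm$. Hence $P(|S''_n|\ge\sqrt M)\le Cm/N$. The denominators are positive w.o.p., so

$$m\ge\frac N2\Big(p_0-\frac{Cm}N-o(1)\Big).$$

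It follows that $m\ge N/C$ and $ER_N=mM^{-1/2}\ge N^{1-\beta}/C$.

*Case 3: (4) holds.* Use the instance constructed above. By (G2), the part of a hill where $f_1\ge\Delta/2$ receives at least $Nw^d/C\asymp\Delta^{-3}$ greedy rounds. By Lemmas 3 and 6, with probability at least $1/2-o(1)$, at most $n_*+\Delta^{-2}$ of these pull arm 1. Each hill therefore contributes expected regret at least $\Delta Nw^d/C$. There are of order $w^{-d}$ hills, so $ER_N\ge N\Delta/C$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

**Lemma 7.** *Let $U_1,\dots,U_J$, with $J\le N$, be martingales started at zero, with increments bounded by $2\ell^2$ and predictable quadratic variations $V_s$. Suppose that in each round only one of them, chosen predictably, may move. If $4\ell^8\le y_0\le y_1$ and $J\sqrt{y_0/y_1}\ge\ell^6$, then for each $n$,*

$$P\big(U_s(n)\le0\text{ and }y_0\le V_s(n)\le y_1\text{ for all }s\big)\le CNe^{-\ell^2/C}.$$

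**Proof of Lemma 7.** Put $\theta_0=\sqrt{y_0}/\ell^2$ and $\theta_1=\ell^2\sqrt{y_1}$. The increments are at most $\theta_0$. From any point of $(-\theta_0,\theta_0)$, the expected variation accumulated before exit is at most $9\theta_0^2$. Iterating Markov's inequality, the probability that $V_s$ reaches $y_0=\ell^4\theta_0^2$ without an exit is at most $Ce^{-\ell^4/C}$. Freedman's inequality gives the same bound for the probability that $U_s$ reaches $\theta_1$ while $V_s\le y_1$. Discard these events for all $s$.

Define a martingale $G_s$ as follows. It equals $\theta_0+U_s$ until $U_s$ leaves $(-\theta_0,\theta_0)$. After a downward exit it is frozen. After an upward exit its increments are twice those of $U_s$, until $U_s\le0$ or $U_s\ge\theta_1$, when it is frozen.

During the second phase $G_s\le2U_s$. Hence $G_s\le4\theta_1$ always, and $G_s(n)\le0$ for every $s$ on what remains of the event in the lemma.

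Only one factor moves in each round, so $\prod_s(1-G_s/(4\theta_1))$ is a nonnegative martingale. It starts at $(1-\theta_0/(4\theta_1))^J\le e^{-\ell^2/4}$, and it is at least 1 at time $n$ on the remaining event. Markov's inequality finishes the proof. ∎

**Proof of Theorem 2.** Now put $\Delta=N^{-\beta'}$. It suffices to bound the expected regret in rounds $(3N/4,N]$ by $\ell^CN\Delta$, and then sum over the horizons $(3/4)^kN$.

Partition $[0,1]^d$ into cubic *blocks* of side $\asymp\Delta^{1/\kappa}$. Partition each block into $m^d$ cubic *cells* of side $\delta\asymp h_N$, with $2\delta\le L_1h_N$. The tuning gives

$$m^d\asymp\Delta^{-1/3},\qquad N\delta^d\asymp\Delta^{-7/3}.$$

For $n\le N$, points in the same or adjacent cells have $K_n\ge\underline K$. W.o.p., every arm has at least $\Delta^{-4/3}/C$ randomized pulls in every cell before round $N/4$. The failure of this event, of the event in Lemma 1, or of the w.o.p. events below contributes $O(1)$ to the expected regret.

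Fix a block. Let $\mu_i$ be the value of $f_i$ at its center, and let $i^*$ attain $\mu^*=\max_i\mu_i$. Put $t_0=\lfloor\Delta^{-2}\ell^{-14}\rfloor$ and $\zeta=\ell^8\Delta$. One of the $l$ intervals $[\mu^*-4(k+1)\zeta,\ \mu^*-4k\zeta)$, $0\le k<l$, contains no $\mu_i$. Let $\nu$ be its midpoint, so that $|\mu_i-\nu|\ge2\zeta$ for all $i$.

Call an arm *good* if $\mu_i>\nu$, and *established* in a cell once it has been pulled $t_0$ times there. Call a greedy round $n\ge N/4$ in the block *high* if $\max_i\hat f_{i,n}(X_n)\ge\nu$. By Lemma 1, an arm established in the cell of $X_n$, or in an adjacent cell, has $|\hat f_{i,n}(X_n)-\mu_i|\le\zeta$. This has two consequences.

- **(H1)** After $lt_0$ high rounds in a cell, a good arm is established there. Indeed, an arm that is not good takes at most $t_0$ of these rounds.
- **(H2)** Once a good arm is established in a cell, all later greedy rounds $n\ge N/4$ in that cell and its neighbors in the block are high.

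*Establishing a good arm in one cell.* Truncate and recenter the errors:

$$\varepsilon_j'=\varepsilon_jI(|\varepsilon_j|\le\ell^2)-E\big(\varepsilon_jI(|\varepsilon_j|\le\ell^2)\mid\mathcal F_j\big).$$

Assumption 0 gives exponential tails, so $\sum_{j\le N}|\varepsilon_j-\varepsilon_j'|\le1$ w.o.p. By Assumption 5, the conditional variance of $\varepsilon_j'$ lies in $[\sigma^2/2,v^2]$.

Choose $J\asymp m^d$ cells $c+z_1,\dots,c+z_J$ of the block, at distance more than $2Lh_{\lfloor N/4\rfloor}$ from each other and from its boundary. For fixed $x\in c$ and $n\in[N/4,N/2)$, consider the martingales

$$U_s(k)=\sum_{j<k,\,I_j=i^*}K_n(x+z_s,X_j)\varepsilon_j' .$$

Their weights have disjoint supports. If $i^*$ is not established anywhere in the block at round $n$, then $y_0\le V_s(n)\le y_1$ with $y_0\asymp\Delta^{-4/3}$ and $y_1\asymp t_0$. Since $J\sqrt{y_0/y_1}\asymp\ell^7$, Lemma 7 applies.

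Integrate its bound over $x$, and use Markov's inequality and a union bound over $n$. W.o.p., in each such round, at least half of the points $x\in c$ have $U_s(n)>0$ for some $s$. For this $s$, the truncation changes the estimate by $O(\Delta^{4/3})$, so

$$\hat f_{i^*,n}(x+z_s)\ge\mu^*-C\Delta\ge\nu .$$

Thus $\{\hat f_{i^*,n}\ge\nu\}$ has volume at least $\delta^d/2$ in the block.

This set is determined before $X_n$ is drawn. Whenever its volume is at least $\delta^d/2$, round $n$ is high with conditional probability at least $\underline p\,\delta^d/4$. Apply the adapted Chernoff bound to the events that round $n$ is high or the volume is smaller. W.o.p., either $i^*$ is established somewhere in the block by round $N/2$, or the block has had $\Delta^{-7/3}/C$ high rounds. In the second case some cell has had $\Delta^{-2}/C\ge lt_0$ of them. By (H1), in both cases a good arm is established in some cell by round $N/2$.

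*Spreading through the block.* Divide $[N/2,3N/4]$ into $m$ nearly equal intervals. W.o.p., in each interval every cell receives at least $\Delta^{-7/3}/(Cm)\ge lt_0$ greedy rounds. By (H2) and (H1), each interval extends the set of cells with an established good arm to all their neighbors. By round $3N/4$ this set is the whole block.

*Bounding the regret.* All greedy rounds in $(3N/4,N]$ are now high. Suppose such a round pulls an arm with $t$ earlier pulls in its cell. By Lemma 1 and $\nu\ge\mu^*-4l\zeta$, its regret is at most $C\zeta+C\sqrt{\ell/t}$.

For $t>t_0$ the second term is $O(\zeta)$. Its sum over $t\le t_0$ is $\lesssim\Delta^{-1}$ for each arm and cell, and there are $O(N\Delta^{7/3})$ cells in all. The greedy rounds therefore cost $\lesssim N\Delta$. The randomized rounds cost $O(N\Delta)$ in expectation. ∎

**Proof of Corollary 1.** By Minkowski's inequality, the recorded errors satisfy Assumption 0 with $v+1$ in place of $v$. Their conditional variance is at least 1, and the mean rewards are unchanged. Theorem 2 applies. ∎
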